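# Which Languages Have a Universal Separator?

Claude

*Autonomous unpublished manuscript*

## Abstract

The machine-checked correctness theorem for GreatGramma assumes a one-lookahead lexer with a *universal separator*: a whitespace character that occurs in no other lexeme and is ignored by the parser. A language whose usual lexer violates this assumption may have another lexer that satisfies it. We characterize the languages that do. Each has a canonical such lexer, with at most one state more than the smallest. For deterministic context-free languages this lexer can be computed whenever it exists, but its existence is undecidable and its size has no computable bound.

For lexers that skip the separator between lexemes but also allow it inside them, we show that deciding whether a replacement exists *for all parsers at once* is PSPACE-complete. The worst-case replacement is doubly exponential. Both lower bounds use growing alphabets. Finally, Java has no universal separator under any choice of character, lexer, and parser. For JSON with block comments, space can serve as one and newline cannot.

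## 1 Introduction

Grammar-constrained decoding lets a language model produce programs and structured data without syntax errors, by masking every token after which no valid output is possible. GreatGramma [2] computes these masks from a lexer and a pushdown parser. Bhat, Dandu, Park, and D'Antoni [1] verified it in Lean and identified the hypothesis behind its finite tables, the universal separator. They name whitespace-sensitive languages, such as Python and YAML, as cases where it may fail.

The hypothesis concerns a particular lexer and parser, whereas the correct mask depends only on the set of valid strings. A user whose lexer fails the hypothesis may therefore choose another. If newlines occur in block comments, for example, one can try making the comment delimiters into terminals and letting the parser skip what lies between them. We ask when any such redesign exists: *which languages can be brought under the hypothesis?* Two issues make the question delicate.

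**Unknown context.** After a separator, the lexer remembers nothing. It must cut the following text in a way that suits every context in which that text can appear.

**Finitely many terminals.** A lexeme passes a bounded amount of information to the parser. If one context forbids cutting a string while another must count its parentheses, no lexer serves both. Figure 1 shows such a string.

| The line `"*/(((/*"` begins | It is read as | So the lexer |
|---|---|---|
| in code | one string literal | cannot cut it |
| inside a comment | end of comment, three parentheses, start of comment | must report how many parentheses it has |

*Figure 1. Conflicting demands on a Java lexer whose separator is newline.*

Our main result is a Myhill–Nerode theorem for lexers. For nonempty context-free languages that ignore the amount of whitespace, conflicts of this kind are the only obstacle. Earlier analyses of separators examine a given set of lexemes [4, 5]. To our knowledge, the question over all lexers for a language has not been studied.

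**Contributions.**

- **A characterization and a canonical lexer** (Section 4). We determine exactly which languages have a one-lookahead lexer with a universal separator and a context-free parser.
- **Algorithms** (Section 5). We compute the canonical lexer of a deterministic context-free language whenever it exists. We also decide whether a lexer that skips separators between lexemes can be repaired for all parsers.
- **Matching lower bounds** (Section 6). Existence is undecidable even for a fixed lexer with a single offending terminal. Over unrestricted alphabets, repair for all parsers is PSPACE-complete and can require $2^{2^{\Theta(n)}}$ states.
- **Consequences for concrete languages** (Section 7). In particular, Java's syntax cannot satisfy the hypothesis, although Java is not layout-sensitive.

Sections 8–10 discuss earlier work and limitations and conclude.

## 2 Separators and Canonical Lexers

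This section states the main result informally and illustrates it on the running example of [1].

### 2.1 The Characterization

Write ␣ for the separator, which we also call a blank. Suppose a lexer has read a blank-free word $x$ since the last blank and now sees $c$. If it ends a lexeme here, then inserting a blank before $c$ does not change what the parser sees. The insertion must therefore preserve validity, whatever came before the last blank and whatever follows $c$. We call a position with this property a *break*, and a word without breaks *solid*. Two words are *equivalent* when they are interchangeable after a blank.

**Informal theorem 1 (Scope of the separator assumption).** *A nonempty context-free language has a one-lookahead lexer with universal separator ␣, together with a pushdown parser, exactly when it ignores repeated, leading, and trailing blanks and its solid words fall into finitely many equivalence classes.*

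### 2.2 The Canonical Lexer at a High Level

The canonical lexer ends each lexeme at its first break, and its terminals are the classes of solid words.

Consider parenthesized sums of numbers. The word `12` is solid, because `12` is valid and `1 2` is not. The word `1+` has a break. The solid words are the digit strings, which form one class, and the characters `+`, `(`, and `)`. We recover the lexer of [1, Figure 2] from the set of valid strings alone.

## 3 Formal Models

Fix a finite nonempty alphabet $\Sigma$ and a further character ␣, and let $\Sigma_␣=\Sigma\cup\{␣\}$. The *chunks* of a word are its maximal nonempty blank-free factors. The model's vocabulary plays no role below.

### 3.1 Lexers

Following [1], a *lexer* is a partial deterministic automaton $B=(Q,q_0,\delta,F)$ over $\Sigma_␣$ with $q_0\notin F$. It is *pruned*: every state is reachable and can reach $F$. Its *lexemes* are the words it accepts, and its *terminals* are its accepting states.

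In state $q$, on character $c$, the lexer moves to $\delta(q,c)$ if that is defined. Otherwise, if $q\in F$ and $\delta(q_0,c)$ is defined, it emits $q$ and moves to $\delta(q_0,c)$. Otherwise it fails. At the end of a nonempty text, it emits its state if that state is accepting, and fails if not.

We use this one-lookahead rule unless we say otherwise. Several lower bounds also cover the *backtracking* rule, which repeatedly removes the longest prefix that is a lexeme and fails if there is none.

### 3.2 Assumptions: Spaced and Separated Lexers

A lexer is *spaced* if:

- $␣^+$ is the set of lexemes of one terminal $\mathsf W$;
- no other lexeme begins with ␣; and
- no other accepting state has a transition on ␣.

A spaced lexer may still allow blanks inside strings or comments. It is *separated* if, in addition, no lexeme outside $␣^+$ contains ␣. This is the lexer half of the universal separator assumption.

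In a spaced lexer, no transition enters $q_0$, and the only transition leaving $\mathsf W$ is its loop on ␣. In a separated lexer, only $q_0$ and $\mathsf W$ have transitions on ␣.

Let $T_B(z)$, or $T(z)$, be the output on $z$ with $\mathsf W$ erased. On failure its value is $\bot$, which is absorbing for concatenation. Define $T_q(z)$ likewise for a run resumed in state $q$. Then $T=T_{q_0}=T_{\mathsf W}$.

**Lemma 2 (Splitting).** *If $B$ is spaced and $T(s)\ne\bot$, then $T(s␣z)=T(s)T(z)$. If $B$ is separated, this holds for every $s$, under either lexing rule.*

*Proof.* If $T(s)\neq\bot$, then $s$ is empty or leaves the lexer in an accepting state. The blank completes the pending lexeme and leads to $\mathsf W$.

If $B$ is separated and $T(s)=\bot$, the lexer either fails within $s$ or stops in a nonaccepting state with no transition on ␣. Both sides are then $\bot$. Under backtracking, every lexeme of a separated lexer lies within a chunk or within a run of blanks, so chunks are lexed independently. ∎

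### 3.3 Presentations

A language $L\subseteq\Sigma_␣^*$ is *presentable* if $L=T_B^{-1}(K)$ for a separated lexer $B$ and a nonempty context-free language $K\subseteq(F\setminus\{\mathsf W\})^*$.

The parsers of [1] are nondeterministic pushdown automata without $\varepsilon$-moves. They must treat $\mathsf W$ as a no-op and be *pruned*, meaning that every reachable configuration has an accepting continuation. Such a parser defines a nonempty context-free $K$. The converse also holds.

**Lemma 3 (Parsers).** *Every nonempty context-free $K$ has such a parser.*

*Proof.* Take a grammar for $K\setminus\{\varepsilon\}$ in Greibach normal form with no unproductive nonterminals [12], or no rules if that set is empty. Simulate leftmost derivations, using one production per terminal. Keep the pending nonterminals on the stack with the bottom one marked, and enter an accepting state when none remains. Use a separate initial state, accepting exactly when $\varepsilon\in K$. Every pending sequence derives a word, so the automaton is pruned. Finally, add a no-op loop on $\mathsf W$ at each state. ∎

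For any spaced $B$ and nonempty context-free $K$, the language $T_B^{-1}(K)$ is context-free, by closure under finite-state transductions. It is also nonempty: by Lemma 2, joining lexemes with blanks produces every terminal sequence.

## 4 Canonical Lexing

We work with an arbitrary function $\Phi$ on $\Sigma_␣^*$. It will be either the membership function of a language or the output function of a lexer. A lexer $B$ *carries* $\Phi$ if $T_B(z)=T_B(z')$ implies $\Phi(z)=\Phi(z')$. We call $\Phi$ *spacing-invariant* if $\Phi(z)$ depends only on the sequence of chunks of $z$.

### 4.1 Breaks and Solid Words

A *context* is a word that is empty or ends in ␣. For $x,y\in\Sigma_␣^*$, define
$$x\sim y \iff \Phi(uxv)=\Phi(uyv)\ \text{ for all contexts } u \text{ and all words } v.$$
Directly from the definition,
$$x\sim y \implies uxz\sim uyz\quad\text{for every context } u \text{ and word } z. \tag{1}$$

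For $x\in\Sigma^+$ and $c\in\Sigma$, the pair $(x,c)$ is a *break* if $xc\sim x␣c$. By (1), this depends only on $c$ and the class $[x]$. A word in $\Sigma^+$ is *solid* if it has no prefix $xc$ for which $(x,c)$ is a break. Let $N(\Phi)$ be the number of classes that contain a solid word.

When $N(\Phi)$ is finite, the *canonical lexer* $A_\Phi$ has states $q_0$, $\mathsf W$, and these classes. Every state except $q_0$ is accepting. The transitions, for $c\in\Sigma$, are
$$\delta(q_0,␣)=\delta(\mathsf W,␣)=\mathsf W,\qquad \delta(q_0,c)=[c],$$
$$\delta([x],c)=[xc]\quad\text{if } (x,c)\text{ is not a break}.$$
The lexemes are the solid words and the words of $␣^+$. Thus $A_\Phi$ is pruned and separated, and it never fails.

### 4.2 The Canonical Lexer and Its Correctness

**Theorem 4 (Canonical lexer).** *Some separated lexer carries $\Phi$ if and only if $\Phi$ is spacing-invariant and $N(\Phi)$ is finite. In that case $A_\Phi$ carries $\Phi$ and has $N(\Phi)+2$ states, and every separated lexer that carries $\Phi$ has at least $N(\Phi)+1$ states.*

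*Proof. Necessity.* Let a separated lexer $B$ carry $\Phi$. By Lemma 2, $T(z)$ is the product of the outputs on the chunks of $z$, so $\Phi$ is spacing-invariant. The lemma also gives $T(uz)=T(u)T(z)$ for every context $u$. Hence $x\sim y$ whenever $T(xv)=T(yv)$ for all $v$.

In particular, solid words $x$ with the same defined value $\delta(q_0,x)$ are equivalent. This value is neither $q_0$ nor $\mathsf W$, so these words occupy at most $|Q|-2$ classes.

Now let $x$ be solid with $\delta(q_0,x)$ undefined. Let $yc$ be its shortest prefix on which $\delta$ is undefined. Suppose $y\ne\varepsilon$, and put $q=\delta(q_0,y)$. For every $v$, the values $T(ycv)$ and $T(y␣cv)$ both equal $q\,T(cv)$ if $q\in F$, and both equal $\bot$ otherwise. Then $(y,c)$ is a break, a contradiction.

So $y=\varepsilon$, and $B$ fails on every word beginning with $c$. All such words $x$ lie in one class. Therefore $N(\Phi)\le|Q|-1$.

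*Sufficiency.* Write $T$ for the output function of $A_\Phi$. Choose a solid word $r(t)$ in each class $t$, and define a morphism $\rho$ by $\rho(t)=r(t)␣$. We show by induction on $y\in\Sigma^+$ that
$$y␣\sim\rho(T(y)).$$
If $y$ is solid, then $T(y)=[y]$ and the claim follows from (1). Otherwise write $y=xcy'$, where $x$ is the longest solid prefix. Then $(x,c)$ is a break and $T(y)=[x]\,T(cy')$. By (1) and the induction hypothesis,
$$y␣\ \sim\ x␣cy'␣\ \sim\ r([x])␣cy'␣\ \sim\ r([x])␣\,\rho(T(cy'))\ =\ \rho(T(y)).$$

If $z$ has chunks $y_1,\dots,y_k$, spacing invariance gives $\Phi(z)=\Phi(y_1␣\cdots y_k␣)$. Replacing one chunk at a time yields
$$\Phi(z)=\Phi(\rho(T(z))). \tag{2}$$
Thus $A_\Phi$ carries $\Phi$. ∎

We identify a language with its membership function.

**Corollary 5 (Presentable languages).** *A language $L$ is presentable if and only if it is nonempty, context-free, and spacing-invariant, and $N(L)$ is finite. In that case $A_L$ and $K=\rho^{-1}(L)$ present it.*

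*Proof.* The lexer of any presentation carries $L$, so necessity follows from Theorem 4 and Section 3.3. Conversely, (2) gives $L=T^{-1}(\rho^{-1}(L))$. The language $\rho^{-1}(L)$ is therefore nonempty, and it is context-free by closure under inverse morphisms. ∎

### 4.3 Atoms

Our lower bounds use a stronger kind of indivisibility, which backtracking cannot overcome. A word $z\in\Sigma^+$ is an *atom* if $z␣\not\sim x␣y␣$ for every factorization $z=xy$ into nonempty words.

**Lemma 6 (Atoms).** *Suppose a separated lexer with $m$ terminals, counting $\mathsf W$, carries $\Phi$ under either lexing rule. Then the words $z␣$, for $z$ an atom, lie in at most $m$ classes.*

*Proof.* Let $z$ be an atom with $T(z)\neq\bot$. Write $z=xy$, where $x$ is its first lexeme. If $y\ne\varepsilon$, then $T(z)=T(x)T(y)$, and Lemma 2 gives $z␣\sim x␣y␣$, a contradiction. So for every atom, $T(z)$ is $\bot$ or one of $m-1$ terminals. By Lemma 2, this value determines the class of $z␣$. ∎

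## 5 The Repair Algorithms

We now compute canonical lexers in two settings. In the first, the language is given. In the second, only a lexer is given, and the replacement must serve every parser.

### 5.1 Synthesis from a Deterministic Parser

**Theorem 7 (Synthesis).** *There is a procedure that takes a deterministic pushdown automaton for $L$ and outputs a presentation if and only if $L$ is presentable. The lexer it outputs is $A_L$. On other inputs it may run forever.*

*Proof.* Equivalence of deterministic pushdown automata is decidable [13]. Their languages are effectively closed under inverse morphisms and intersection with regular languages [12].

Let $\diamond$ be a new letter, and let $h_x$ be the morphism that maps $\diamond$ to $x$ and fixes all other letters. Then $x\sim y$ exactly when $h_x^{-1}(L)$ and $h_y^{-1}(L)$ agree on the regular set of words $u\diamond v$ with $u$ a context and $v\in\Sigma_␣^*$. So $\sim$ is decidable, and so is being a break.

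Spacing invariance is decided in the same way. Compare $h_␣^{-1}(L)$ with $h_{␣␣}^{-1}(L)$ on $\Sigma_␣^*\diamond\Sigma_␣^*$, and with $h_\varepsilon^{-1}(L)$ on $\diamond\Sigma_␣^*\cup\Sigma_␣^*\diamond$.

Reject if $L$ is empty or not spacing-invariant. Otherwise build a list of pairwise inequivalent solid words, beginning with representatives of the letters. For each listed $x$ and each $c$ such that $(x,c)$ is not a break, append $xc$ if its class is new.

The list never exceeds $N(L)$ entries. If the search ends, induction on length shows that every solid word is equivalent to an entry. The search therefore ends exactly when $N(L)$ is finite. It then yields $A_L$ and $\rho$, and Corollary 5 supplies the parser. ∎

### 5.2 The Thread Graph

Let $B$ be a spaced lexer and take $\Phi=T_B$. Call $B$ *repairable* if some separated lexer carries $T_B$.

An *entry state* is the target of a transition on ␣. A nonempty context either makes $B$ fail or leaves it in an entry state, and every entry state arises in this way. The empty context behaves like $\mathsf W$. Cancelling the output already emitted on the context gives
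$$x\sim y\iff T_e(xv)=T_e(yv)\ \text{ for all entry states } e \text{ and all } v. \tag{3}$$

A *thread* is the run of $B$ from one entry state. For $x\in\Sigma^+$, let $S(x)$ be the set of states of the threads that have not failed after reading $x$. Call a pair $(q,c)$ *soft* if $T_q(cv)=T_q(␣cv)$ for all $v$. Cancelling outputs in (3) shows that $(x,c)$ is a break exactly when $(q,c)$ is soft for every $q\in S(x)$.

The *thread graph* has the sets $S(c)$, for $c\in\Sigma$, as its initial vertices. A set $S$ has an outgoing edge labeled $c\in\Sigma$ if $(q,c)$ is not soft for some $q\in S$. This edge leads to the set of states reached from $S$ by one lexer step on $c$. It is *loud* if one of these steps emits a terminal. We keep only the reachable vertices.

A word $cy$ is then solid exactly when $y$ labels a path from $S(c)$.

### 5.3 Repair for All Parsers

**Theorem 8 (Repair criterion).** *Let $B$ be a spaced lexer with $n$ states and at least two terminals other than $\mathsf W$. The following are equivalent.*

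1. *$T_B^{-1}(K)$ is presentable for every nonempty context-free $K$.*
2. *$B$ is repairable.*
3. *$T_B$ is spacing-invariant, and no loud edge of the thread graph lies on a cycle.*

*These conditions are decidable in polynomial space, and in polynomial time for any fixed number of entry states. When they hold, one separated lexer with $2^{2^{O(n)}}$ states serves every $K$.*

*Proof.* **2 ⇒ 1.** By Theorem 4, the canonical lexer $A$ of $T_B$ satisfies (2) with $\Phi=T_B$. For $L=T_B^{-1}(K)$, this gives $L=T_A^{-1}(\rho^{-1}(L))$. So $A$ presents every such $L$.

**1 ⇒ 2.** Let $t_1,\dots,t_m$ be the terminals other than $\mathsf W$. Define a morphism by $h(t_i)=t_1^{\,i}t_2$, and let
$$K_*=\{\,h(\alpha^{\mathrm R})\,t_2\,\alpha \;:\; \alpha\in\{t_1,\dots,t_m\}^*\},$$
where $\alpha^{\mathrm R}$ is the reversal of $\alpha$. This language is context-free. The words $t_1^{\,i}t_2$ with $i\ge0$ form a prefix code, so $h(\alpha^{\mathrm R})t_2\beta\in K_*$ only if $\beta=\alpha$.

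Let $A$ be the lexer of a presentation of $L_*=T_B^{-1}(K_*)$. Suppose $T_A(z)=T_A(z')$ but $T_B(z)\neq T_B(z')$. By symmetry, assume $T_B(z)=\alpha\neq\bot$. Choose $s$ with $T_B(s)=h(\alpha^{\mathrm R})t_2$. By Lemma 2, $s␣z\in L_*$ and $s␣z'\notin L_*$, although $T_A(s␣z)=T_A(s␣z')$. This is impossible, so $A$ carries $T_B$.

**2 ⇒ 3.** Spacing invariance follows from Theorem 4. Suppose a loud edge lies on a cycle. Repeating the cycle gives an infinite word whose nonempty prefixes are all solid. On this word some thread, starting at $e$ say, emits infinitely often and so never fails.

Choose infinitely many prefixes $x_j$ after which this thread has the same state $q$ but outputs of different lengths. Choose $v$ with $\delta(q,v)\in F$. The outputs $T_e(x_jv)$ are defined and have different lengths. By (3), $N(T_B)$ is infinite, contradicting Theorem 4.

**3 ⇒ 2.** Each loud edge leaves a strongly connected component, so a path has fewer than $2^n$ loud edges. Counting the first letter too, each thread emits at most $2^n$ terminals on a solid word. By (3), the class of that word is determined by which threads fail and by the states and outputs of the others. Hence
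$$N(T_B)\le\bigl(1+n\cdot n^{2^n}\bigr)^n=2^{2^{O(n)}},$$
and Theorem 4 applies.

**Complexity.** Whether a finite transducer computes a partial function is decidable in polynomial time [14]. Equality of two deterministic transducers with final outputs is therefore decidable in polynomial time: compare their domains and test whether their union is a function. This decides softness.

It also decides spacing invariance, which holds exactly when $T_q(␣)=T_q(\varepsilon)$ and $T_q(␣v)=T_q(␣␣v)$ for all $q$ and $v$.

A reachable cycle with a loud edge can be guessed while storing a constant number of vertices, so Savitch's theorem gives polynomial space. With $d$ entry states, the graph has at most $(n+1)^d$ vertices and can be built explicitly. ∎

## 6 Lower Bounds

Neither algorithm can be substantially improved in general. Both proofs arrange for different contexts to forbid cuts at different positions. A long word is then indivisible only if it is valid in all of those contexts.

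### 6.1 Presentability Is Undecidable

**Theorem 9 (Undecidability).** *There is a fixed spaced lexer $B_0$, in which only one terminal other than $\mathsf W$ has lexemes containing ␣, with the following property. Given a pruned deterministic one-counter parser for $K$, deciding whether $T_{B_0}^{-1}(K)$ is presentable is $\Sigma^0_1$-complete. On positive instances, no computable function of the parser's size bounds the size of the smallest separated lexer. Hardness and the absence of a bound persist if the new lexer may backtrack.*

*Proof.* The language $T_{B_0}^{-1}(K)$ is effectively deterministic context-free, so Theorem 7 places the problem in $\Sigma^0_1$.

For hardness, let $M$ be a deterministic two-counter machine that starts with both counters zero and makes at least one step. Halting is $\Sigma^0_1$-hard even under the promise that $M$ either halts or has unbounded counters. To obtain the promise, add a step-counting register before applying Minsky's two-counter simulation [15].

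Let $\Delta=\{\mathsf{inc}_i,\mathsf{dec}_i,\mathsf{zero}_i: i=1,2\}$ be the set of *actions*. Let $C_i$ contain the action sequences that follow the control graph of $M$ from its initial state and respect counter $i$. That is, $\mathsf{dec}_i$ occurs only when that counter is positive, and $\mathsf{zero}_i$ only when it is zero. Write $\nu_i(a)$ for its value after $a\in C_i$. The set $C_1\cap C_2$ consists of the finite prefixes of the run of $M$.

**The construction.** Besides $\mathsf W$, the lexer $B_0$ has one terminal for each of the patterns
$$!\,␣^+▷,\qquad ◁,\qquad ▷a,\qquad {;}a,\qquad a{;}\,,\qquad a◁\qquad(a\in\Delta).$$
None of these accepting states has an outgoing transition. We write $\langle x\rangle$ for the terminal of a lexeme $x$. Let $K$ consist of all prefixes of the following sequences, where $a=a_1\cdots a_n$ and $n\geq1$:

- **Type I:** $\langle ▷a_1\rangle\langle {;}a_2\rangle\cdots\langle {;}a_n\rangle\,\langle◁\rangle^{1+\nu_1(a)}$, for $a\in C_1$.
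- **Type II:** $\langle !␣▷\rangle\langle a_1{;}\rangle\cdots\langle a_{n-1}{;}\rangle\langle a_n◁\rangle\,\langle◁\rangle^{\nu_2(a)}$, for $a\in C_2$.

A deterministic parser learns the type from the first terminal, and then tracks the control state and one counter. It refuses $\langle a{;}\rangle$ when $a$ enters the halting state. All its states are accepting, so it is pruned. The language $L=T_{B_0}^{-1}(K)$ is nonempty, context-free, and spacing-invariant.

**If $M$ does not halt.** For each nonempty prefix $a=a_1\cdots a_n$ of the run, put
$$z_n=▷a_1{;}a_2{;}\cdots{;}a_n◁.$$
Both $z_n␣$ and $!␣z_n␣$ belong to $L$. A blank inserted after ▷ or a semicolon makes the first fail to lex. A blank inserted after an action makes the second fail to lex. So $z_n$ is an atom.

Moreover, $z_n␣◁^m\in L$ exactly when $m\le\nu_1(a)$, and $!␣z_n␣◁^m\in L$ exactly when $m\le\nu_2(a)$. The class of $z_n␣$ thus determines both counters. These are unbounded, so Lemma 6 excludes every separated lexer under either rule.

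**If $M$ halts after $n$ steps.** We bound the length of solid words. Suppose $xc$ is solid and $x\neq\varepsilon$. For some context $u$ and word $v$, exactly one of $uxcv$ and $ux␣cv$ is in $L$. Call that member a *witness* for $x$.

After $ux$, the lexer $B_0$ is in a nonaccepting state, since otherwise the two words would lex alike. Inspecting the lexemes gives three facts:

- $x$ does not end in ◁;
- if $x$ ends in ▷ or a semicolon, its witness has type I;
- if $x$ ends in an action, its witness has type II.

Let $y$ be solid with $|y|\ge3$. Obtain $x$ and $x'$ by deleting its last one and two letters. Every nonempty prefix of $x$ has a witness, so ◁ does not occur in $x$. Neither does $!$, which always forms a chunk by itself in words of $L$. Hence $x$ alternates between actions and letters of $\{▷,{;}\}$. One of $x,x'$ therefore has a witness of type I, and the other has a witness of type II.

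Chunks of type I words begin with ▷, ◁, or a semicolon. Chunks of type II words never begin with a semicolon. So $x$ begins with ▷. In both types, ▷ occurs only once and precedes every action. The actions of $x'$ thus form a sequence in $C_1\cap C_2$, which gives $|x'|\le2n+1$. There are finitely many solid words, and $L$ is presentable by Corollary 5.

**Size.** The words $z_j$ are atoms for halting machines too. If a counter reaches $m$, Lemma 6 forces at least $m$ terminals. A computable bound on the lexer would bound the counters of every halting $M$. We could then decide halting by running $M$ until it halts or exceeds that bound. ∎

### 6.2 Repair Is PSPACE-Complete and Doubly Exponential

**Theorem 10 (Cost of repair).** *Deciding whether a spaced lexer is repairable is PSPACE-complete when the alphabet is part of the input. For each $k\ge2$ there is a repairable spaced lexer $B$, with $O(k)$ states and characters, such that every separated lexer carrying $T_B$ has at least $2^{2^k-1}$ terminals, even if it may backtrack.*

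*Proof.* Membership in PSPACE follows from the equivalence of conditions 2 and 3 in Theorem 8, whose proof does not use the assumption on the number of terminals. One construction gives both lower bounds.

Let $D_1,\dots,D_k$, with $k\ge2$, be partial deterministic automata over $\Theta\cup\{0,1\}$, where $0,1\notin\Theta$ and all states are reachable. A *round* is a word in $\Theta^+\{0,1\}$. Let $R$ be the supremum of the numbers $r$ such that some concatenation of $r$ rounds can be read by all the $D_i$.

**The construction.** Add letters $▷,◁,c_1,\dots,c_k,o_1,\dots,o_k$. Besides $␣^+$, the lexemes of $B$ are:

- the single letters ▷ and ◁;
- the *blocks* $\Theta^+\,␣^*c_1\,␣^*c_2\cdots␣^*c_k\,b$, with terminal $t_b$ for $b\in\{0,1\}$;
- for each $i$, with a terminal of its own, the words $o_i␣^+▷\,y\,◁$ such that
$$y\in\bigl(\Theta\cup\{0,1,c_i\}\cup␣^*\{c_j:j\ne i\}\bigr)^*$$
and $D_i$ can read the projection of $y$ to $\Theta\cup\{0,1\}$.

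The direct automaton has $O(k)$ states, plus two copies of each $D_i$. The second copy records that a blank was just read. No accepting state except $\mathsf W$ has an outgoing transition, so $B$ is spaced. Repeating a blank changes no state, and a trailing blank cannot complete an unfinished lexeme. Hence $T_B$ is spacing-invariant.

**Readable rounds give atoms.** Suppose all the $D_i$ can read the rounds $w_1b_1\cdots w_rb_r$. With $C=c_1\cdots c_k$, put
$$z=▷\,w_1Cb_1\cdots w_rCb_r\,◁.$$
Each $o_j␣z$ is a lexeme. Inserting a blank before an occurrence of $c_j$ makes it fail to lex. Inserting a blank inside $z$ before a letter outside $\{c_1,\dots,c_k\}$ makes it fail for every $j$. Thus $z$ is an atom for $T_B$.

Since $T_B(z␣)=\langle▷\rangle t_{b_1}\cdots t_{b_r}\langle◁\rangle$, the class of $z␣$ determines $b_1\cdots b_r$. By Lemma 6, $B$ is not repairable if $R=\infty$.

**If $R$ is finite, $B$ is repairable.** We bound the number of loud edges along a solid word. Call a thread an *$i$-thread* if it starts inside a lexeme opened by $o_i$, and a *main thread* otherwise. The entry states of main threads admit disjoint sets of nonblank letters, so at most one main thread survives the first letter.

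After ◁, every surviving thread is in an accepting state without transitions. All pairs are then soft, and the path ends. An $i$-thread can emit only after ◁, so every loud edge is due to the main thread.

When the main thread emits, its own pair is soft. A loud edge therefore requires some $i$-thread to be alive. A letter ▷ or $o_j$ after the first position kills every $i$-thread. It follows that the lexeme read by the main thread between two consecutive loud edges is a complete block.

At the letter $c_j$ of such a block, the pairs of the main thread and of all $i$-threads with $i\ne j$ are soft. So a $j$-thread is alive at that point.

Suppose there are $\ell\ge2$ loud edges. Then for every $j$, some $j$-thread survives the first letter. A $j$-thread can begin only with ▷ or with some $c_i$ where $i\neq j$. The first letter must therefore be ▷, and the surviving $j$-thread runs $D_j$ from its initial state. The word continues with $\ell-1$ complete blocks, and all these threads survive the first $\ell-2$ of them. Hence $\ell\le R+2$. No loud edge lies on a cycle, and Theorem 8 applies.

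**Hardness.** It is PSPACE-complete to decide whether given deterministic automata over $\Theta$ accept a common word [16]. By prefixing a letter, we may assume that none accepts $\varepsilon$. Obtain $D_i$ from the $i$th automaton by adding transitions on 0 and 1 from each accepting state to the initial state. Then $R=\infty$ if a common word exists, and $R=0$ otherwise. PSPACE is closed under complement, so repairability is PSPACE-hard.

**Size.** Let $\Theta=\{g_1,\dots,g_k\}$. Each $D_i$ has states *off* (initial) and *on*, both with loops on 0 and 1. The letter $g_j$ takes on to off if $i<j$, takes off to on if $i=j$, and fixes both states if $i>j$. All other transitions are undefined.

Together the $D_i$ form a $k$-bit counter that each readable letter of $\Theta$ increments and that cannot overflow. So $R=2^k-1$, and every bit string of that length occurs as $b_1\cdots b_R$. Lemma 6 gives the bound. ∎

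The proof of 1 ⇒ 2 in Theorem 8 transfers this size bound to a single language, $T_B^{-1}(K_*)$.

## 7 Findings for Concrete Languages

### 7.1 Java Has No Universal Separator

Let $J$ be the set of ASCII texts that are compilation units under Java's lexical and syntactic grammars [20].

**Theorem 11 (Java).** *Whichever character is chosen as ␣, no separated lexer carries $J$, under either lexing rule.*

*Proof.* Suppose ␣ is not a line feed, carriage return, apostrophe, or backslash. Then `class A{char c='␣';}` is in $J$, and doubling the quoted character takes it out of $J$. For the apostrophe, double the first character of the literal `'a'`. For the backslash, double it in `'\n'`. In these cases $J$ is not spacing-invariant, as Lemma 2 would require.

Now let ␣ be a line feed or carriage return. Let $z_n$ consist of `"*/`, then $n$ opening parentheses, then `/*"`.

Between `class A{Object x=␣` and `␣;}`, the word $z_n$ is a string literal and the text is valid. A line terminator anywhere inside $z_n$ leaves the literal unterminated. Hence $z_n$ is an atom.

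Next, place $z_n␣$ after `class A{Object x=/*␣`. Follow it with `*/0`, then $m$ closing parentheses, then `;}`. The result is valid exactly when $m=n$. The words $z_n␣$ are pairwise inequivalent, and Lemma 6 applies. ∎

### 7.2 The Choice of Separator Matters

The JSON-like instance in [1] uses newline as its separator. Consider JSON [21] with non-nesting `/* */` comments allowed wherever whitespace is allowed.

**Theorem 12 (JSON with comments).** *This language is presentable when ␣ is the space character, and is not presentable when ␣ is newline.*

*Proof.* For newline, use the words $z_n$ above, with $n\ge1$ and square brackets in place of parentheses. Each is a valid document that any internal newline invalidates, so it is an atom. After `/*␣`, the word $z_n␣$ followed by `*/` and $m$ closing brackets is valid exactly when $m=n$. Lemma 6 applies.

For space, use the natural character-level deterministic pushdown recognizer, which keeps the kind of the innermost open bracket in its control state. It consults or changes its stack only on the four bracket characters.

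After a bracket or a space, the recognizer has failed, or is between tokens, in the body of a string, or in the body of a comment. In each case a further space has no effect. Leading and trailing spaces do not affect validity either. So the language is spacing-invariant, and a solid word can contain a bracket only as its last letter.

Two bracket-free words that induce the same partial map on control states are equivalent. By (1), the solid words occupy finitely many classes, and Corollary 5 applies. ∎

### 7.3 One Character of Lookahead Is a Restriction

Li et al. [3] report rejections caused by GreatGramma's one-character lookahead, and suggest revising the grammar to avoid them. If the separator assumption is to be kept, such a revision need not exist.

Take the separated backtracking lexer with nonblank lexemes `[`, `]`, and `]]>`. Let the parser accept $n$ opening brackets, then $n$ closing brackets, then `]]>`, for $n\ge0$. Write $p$ for `[` and $s$ for `]`.

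For $n\ge1$, the word $p^{n-1}␣s^{n+1}\texttt{>}$ is valid and $p^{n-1}␣s^n␣s\texttt{>}$ is not. So every $s^n$ is solid. These words are pairwise inequivalent, because $p^n␣s^m␣ss\texttt{>}$ is valid exactly when $m=n$. By Corollary 5, the language is not presentable.

## 8 Related Work

### 8.1 Constrained Decoding

Park, Zhou, and D'Antoni [2] introduced GreatGramma, and Li et al. [3] reuse its lexical preprocessing. The machine models and the universal separator assumption come from Bhat et al. [1]. Their theorem takes the lexer and parser as inputs. Corollary 5 says when suitable inputs exist and constructs them.

### 8.2 Separators and Parallel Lexing

The closest work is Nidhögg's analysis of split points [4]. For a given longest-match lexer, it characterizes the characters that always begin a token. It also proves, using automata intersection, that safe splitting modulo discarded tokens is PSPACE-complete, and it shows that block comments disqualify newline in conventional C-like tokenizations. Further decision procedures for given tokenizers appear in [5, 6]. Barenghi et al. [7] obtain a usable separator for Lua by restricting the language.

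We keep the language fixed and quantify over all lexers. Theorem 12 shows that this changes the answer. Space occurs inside the usual string and comment lexemes, yet it is a universal separator for another lexer.

Running a lexer from several possible entry states is a standard technique [7, 8]. The thread graph applies it to the question of where lexemes may end.

### 8.3 Canonical Automata and Language Inference

Theorem 4 follows the pattern of the Myhill–Nerode theorem [11]. Breaks resemble Hockett's definition of a word by the points at which a speaker may pause [10]. V-Star [9] infers call and return tokens from nesting patterns, under assumptions on the target language.

For nonempty context-free $H\subseteq\Sigma^+$, the language $␣^*H␣^*$ is presentable exactly when $H$ is regular. Indeed, every nonempty prefix of a word of $H$ is solid, and $\sim$ restricts on $\Sigma^+$ to the Nerode equivalence of $H$. Presentability thus generalizes regularity. For deterministic pushdown automata, regularity is decidable [17], while presentability is not.

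Checking a computation with two pushdown languages [18], deriving nonrecursive size bounds from halting [19], and reducing from automata intersection [16] are classical techniques. Our reductions add a way to express intersection through the positions at which different contexts forbid whitespace.

## 9 Discussion

### 9.1 Lessons

To apply the verified checker to a language with a spaced lexer, one can first run the test of Theorem 8. It needs no parser, and it takes polynomial time when the lexer can be in only a fixed number of states after a separator. If the test fails, a particular parser may still allow a presentation. For deterministic parsers, Theorem 7 finds one when it exists, and Theorem 9 shows that no algorithm can always report when none does.

### 9.2 Scope and Limitations

The proofs here are not mechanized. We follow the prose statement of the lexer assumption in [1], with whitespace terminal $␣^+$ as in its running example. The Lean assumption bundle also names a non-whitespace character and state, whose conditions are not printed in that paper and are not modeled here. Additional conditions cannot affect our impossibility results.

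Theorem 11 shows that the hypotheses of the verified theorem cannot be met for Java. It does not show that GreatGramma computes a wrong mask, and it does not concern the simplified Java grammar evaluated in [2].

The characterization and algorithms are for one-lookahead lexers. We do not characterize the languages that have a separated backtracking lexer, and we do not prove Theorem 10 for a fixed alphabet.

## 10 Conclusion

A nonempty context-free language has a one-lookahead lexer with a universal separator exactly when it is spacing-invariant and its solid words have finitely many classes. Those classes form a canonical lexer. Finiteness is undecidable for a given deterministic parser, while repairing a spaced lexer for all parsers is PSPACE-complete. Since Java fails the condition, a verified checker for its full syntax will need a weaker hypothesis.

## References

1. M. Bhat, A. Dandu, K. Park, and L. D'Antoni. Machine-checked grammar-constrained decoding. *CPP*, 2027. arXiv:2611.38514.
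2. K. Park, T. Zhou, and L. D'Antoni. Flexible and efficient grammar-constrained decoding. *ICML*, 2025.
3. Y. Li, Y. Dong, J. Li, and G. Li. Efficient grammar-constrained decoding via parser stack classification. *ISSTA*, 2026. arXiv:2608.03065.
4. N. Nidhögg. Certified split points for parallel lexing: Exact and modulo discarded tokens. arXiv:2608.03473, 2026.
5. N. Nidhögg. Finitely verifiable segmentation: Decidability for every tokenizer with a finite-state verifier. arXiv:2610.30168, 2026.
6. A. W. Li, Y. Yang, and K. Mamouras. Static analysis for efficient streaming tokenization. *ASPLOS*, 2026.
7. A. Barenghi, S. Crespi Reghizzi, D. Mandrioli, F. Panella, and M. Pradella. Parallel parsing made practical. *Science of Computer Programming* 112, 2015.
8. W. D. Hillis and G. L. Steele Jr. Data parallel algorithms. *Communications of the ACM* 29(12), 1986.
9. X. Jia and G. Tan. V-Star: Learning visibly pushdown grammars from program inputs. *PLDI*, 2024.
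10. C. F. Hockett. *A Course in Modern Linguistics*. Macmillan, 1958.
11. A. Nerode. Linear automaton transformations. *Proceedings of the AMS* 9, 1958.
12. J. E. Hopcroft and J. D. Ullman. *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.
13. G. Sénizergues. L(A) = L(B)? Decidability results from complete formal systems. *Theoretical Computer Science* 251, 2001.
14. M.-P. Béal, O. Carton, C. Prieur, and J. Sakarovitch. Squaring transducers: An efficient procedure for deciding functionality and sequentiality. *Theoretical Computer Science* 292, 2003.
15. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.
17. R. E. Stearns. A regularity test for pushdown machines. *Information and Control* 11, 1967.
18. J. Hartmanis. Context-free languages and Turing machine computations. *Proceedings of Symposia in Applied Mathematics* 19, 1967.
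19. A. R. Meyer and M. J. Fischer. Economy of description by automata, grammars, and formal systems. *SWAT*, 1971.
20. J. Gosling et al. *The Java Language Specification, Java SE 21 Edition*, Chapters 3 and 19. Oracle, 2023.
21. T. Bray, editor. *The JavaScript Object Notation (JSON) Data Interchange Format*. RFC 8259, 2017.
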